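\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\rank}{rank}

\title{Insufficiency of the Beampattern for Multi-Source\\ Matrix Completion with Sparse Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one source, the angular error of Toeplitz matrix completion is controlled by the beampattern of the physical array. We ask whether the beampattern, known exactly at every angle, also determines how many sources the array can recover. It does not, and the discrepancy has the largest possible order. We construct pairs of $P$-sensor arrays with \emph{identical beampatterns}, one of which fails for two noiseless sources while the other identifies at least $(P-3)/9$. We also show that, for failure at $K$ sources, this phenomenon begins exactly at side lobe level $1/(2K-1)$. Just above that level, an array that fails for $K$ sources can share its beampattern with one on which rank and trace minimization both locate on the order of $P/\log^5P$ arbitrarily placed positive sources. The error is $O(P^{-2}\log P)$, at a signal-to-noise ratio of order $1/P$.
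\end{abstract}

\section{Introduction}

Sparse arrays are commonly judged by their beampattern, or by their difference coarray and its multiplicities \cite{nested}. These carry the same information, since the multiplicities are the Fourier coefficients of the squared beampattern. Rajam\"aki, H\"uc\"umeno\u{g}lu, Sarangi and Pal \cite{source} proved that this information also bounds the angular error of a nonlinear method, low-rank Toeplitz completion of one snapshot, when there is a single source. They expect the beampattern to remain important for $K$ sources, where the relevant quantity is the smallest singular value of a steering matrix with $2K$ columns. This paper examines how much of the multi-source behavior the beampattern determines.

Low side lobes are known to suffice for several sources, by the coherence bound \cite{DE}. As a function of coherence alone, that bound is sharp in order even for equiangular partial Fourier matrices \cite{JMF}. This leaves open what the \emph{entire} beampattern can certify. Ambiguities of individual arrays were studied in \cite{MP}. Pesavento \cite{Pes} recently characterized them algebraically, and pointed out that beampattern criteria ignore the relative phases of steering vectors. The closest comparison between two geometries is \cite{RP}: in active sensing with few waveforms, equal sum coarrays can give unequal identifiability, because the virtual sensors are repeated in different patterns. Sets whose differences agree \emph{with multiplicities} are called homometric \cite{Pat,Bloom,RS}. We know of no earlier result separating such sets by the number of sources they identify.

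We prove two separations. The first is explicit: at a constant-factor cost in sensors and aperture, any array can be enlarged so that it shares its beampattern with an array that fails for two sources. The second covers noise and convex completion, and has asymptotically the lowest side lobes that the coherence bound permits. For these beampatterns, complete knowledge of the pattern certifies essentially no more sources than its highest side lobe does.

\emph{Notation:} $\U_m\triangleq\{0,\ldots,m-1\}$. Vectors in $\mathbb{C}^N$ are indexed by $\U_N$, and $\bm t_{\D}$ is the restriction of $\bm t$ to $\D$. We write $\mathcal T(\bm t)$ for the Hermitian Toeplitz matrix $[t_{i-k}]$, where $t_{-d}=t_d^*$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Signal model}\label{sec:model}

An array is a set $\D$ of $P$ nonnegative integers containing $0$, in units of half a wavelength. Its aperture is $\max\D$. Direction $\theta$ is represented by the frequency $\omega=\sin\theta$, and distances between frequencies are taken modulo $2$. The steering vector is $\bm a_{\D}(\omega)=[e^{j\pi d\omega}]_{d\in\D}$, and $\bm A_{\D}=[\bm a_{\D}(\omega_1),\ldots,\bm a_{\D}(\omega_L)]$. One snapshot of $L$ positive sources is
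\begin{equation}\label{eq:y}
\bm y=\sum_{l=1}^L\alpha_l\bm a_{\D}(\omega_l)+\bm n,\qquad \|\bm n\|_2\le\epsilon,\quad \alpha_l\ge\alpha>0,\quad \sum_l\alpha_l\le\kappa\alpha .
\end{equation}
The bounds $\epsilon,\alpha,\kappa$ are known, and the signal-to-noise ratio (SNR) is $\rho\triangleq(\alpha/\epsilon)^2$. For any $N>\max\D$, the completion problem of \cite{source} is
\begin{equation}\tag{P1}\label{p1}
\underset{\hat{\bm t}\in\mathbb C^N}{\text{minimize}}\ \rank\mathcal T(\hat{\bm t})\quad\text{s.t.}\quad \|\bm y-\hat{\bm t}_{\D}\|_2\le\epsilon,\quad \mathcal T(\hat{\bm t})\succeq0 .
\end{equation}
Let (P2) be its convex relaxation, with trace in place of rank. The true vector $\bm t=\sum_l\alpha_l\bm a_{\U_N}(\omega_l)$ is feasible for both. The \emph{angular error} of an estimated set of frequencies is its Hausdorff distance from $\{\omega_l\}$.

We say that $\D$ \emph{identifies $L$ sources} if any $2L$ distinct frequencies give linearly independent steering vectors. A noiseless snapshot then determines any $L$ sources, even with complex amplitudes. By Carath\'eodory's decomposition, $\bm t$ is then also the only solution of \eqref{p1} when $\epsilon=0$. No array identifies more than $P/2$ sources in this sense.

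The \emph{beampattern} is $|H_{\D}|$, where $H_{\D}(\omega)\triangleq\sum_{d\in\D}e^{j\pi d\omega}$. For a uniform linear array (ULA),
\begin{equation}\label{eq:ula}
|H_{\U_m}(\Delta)|\le\min(m,1/\Delta),\qquad 0<\Delta\le1 .
\end{equation}
For one source and $\rho>4/P$, the error $\Delta$ of \eqref{p1} obeys $|H_{\D}(\Delta)|/P\ge1-4/(P\rho)$ \cite{source}. For several sources, suppose that the side lobe level is at most $s$, meaning that $|H_{\D}(\Delta)|\le sP$ for $\Delta_0\le\Delta\le1$. For any $2K$ frequencies at mutual distance at least $\Delta_0$, Gershgorin's theorem gives the coherence bound \cite{DE}
\begin{equation}\label{eq:gersh}
\sigma_{\min}^2(\bm A_{\D})\ge P\big(1-(2K-1)s\big).
\end{equation}

Our failing arrays use a classical ambiguity between equally spaced sources (cf.\ \cite{MP}). Call $\D$ \emph{$K$-blind} if it has no sensor congruent to $K$ modulo $2K$.

\begin{proposition}[Blind arrays]\label{prop:blind}
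A $K$-blind array does not identify $K$ sources. Every estimator has angular error at least $1/(2K)$ on some noiseless scene of $K$ unit-amplitude sources.
\end{proposition}
\begin{proof}
The sum $\sum_{i=0}^{2K-1}(-1)^ie^{j\pi d(\omega+i/K)}$ vanishes unless $d\equiv K\pmod{2K}$. Hence the frequencies $\omega+i/K$ with $i$ even give the same snapshot as those with $i$ odd. The two sets are at Hausdorff distance $1/K$.
\end{proof}

Call $\D$ and $\D'$ \emph{twins} if $|H_{\D}(\omega)|=|H_{\D'}(\omega)|$ for all $\omega$, that is, if they are homometric. Twins have the same size, aperture and weighted coarray, and both bounds above treat them alike. Our question is: \emph{``Can an array that recovers many sources have a blind twin, and how low can their side lobes be?''}

\section{Arrays with identical beampatterns}\label{sec:twins}

Every array is a twin of its mirror image $\max\D-\D$. All other twins can be told apart by three steering vectors. The argument uses the familiar uniqueness of triple correlations \cite{YI}.

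\begin{proposition}[Three columns]
If twins satisfy $\sigma_{\min}(\bm A_{\D})=\sigma_{\min}(\bm A_{\D'})$ at every triple of frequencies, then they are equal or are mirror images.
\end{proposition}
\begin{proof}
Let $\Gamma(u,v)=H_{\D}(u)H_{\D}(v)H_{\D}(-u-v)$, and define $\Gamma'$ likewise. At frequencies $0,u,u+v$, the characteristic polynomials of the two Gram matrices differ by the constant $\pm2\Re(\Gamma-\Gamma')$. They share a root, so $\Re\Gamma=\Re\Gamma'$. Since also $|\Gamma|=|\Gamma'|$, we have $(\Gamma'-\Gamma)(\Gamma'-\Gamma^*)\equiv0$, and one of these trigonometric polynomials vanishes identically. Mirroring conjugates $\Gamma$, so we may assume $\Gamma'=\Gamma$. The coefficient of $e^{j\pi(u\max\D+vd)}$ in $\Gamma$ is the indicator of $d\in\D$. Hence $\D'=\D$.
\end{proof}

A difference in conditioning need not be a difference in rank. In particular, the usual way of producing twins, which pairs the sumsets $\mathbb X+\mathbb Y$ and $\mathbb X-\mathbb Y$, cannot separate them at two sources.

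\begin{proposition}[Sumsets]
At any five or fewer frequencies, $\bm A_{\mathbb X+\mathbb Y}$ has dependent columns if and only if $\bm A_{\mathbb X-\mathbb Y}$ does.
\end{proposition}
\begin{proof}
Let $\bm A_{\mathbb X+\mathbb Y}\bm\beta=\bm0$ with $\bm\beta\neq\bm 0$, and discard the columns with $\beta_l=0$. Then $\bm A_{\mathbb X}\operatorname{diag}(\bm\beta)\bm A_{\mathbb Y}^{\top}=\bm0$, so $\rank\bm A_{\mathbb X}+\rank\bm A_{\mathbb Y}\le5$. Negating a set conjugates its steering matrix, so we may exchange $\mathbb X$ and $\mathbb Y$ and assume $\rank\bm A_{\mathbb Y}\le2$. Let rows $y_1,y_2$, possibly equal, span its row space. The vector with entries $\beta_le^{j\pi(y_1+y_2)\omega_l}$ is annihilated by rows $x-y_1$ and $x-y_2$ for every $x\in\mathbb X$. These span the row space of $\bm A_{\mathbb X-\mathbb Y}$. The converse follows by negating $\mathbb Y$.
\end{proof}

We instead assemble arrays from two \emph{modules}, of three and nine sensors. For an even integer $q\ge4$, the modules and their mirror images are
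\begin{align*}
\G_1&=\{0,1,q+1\},& \G_2&=q\{0,3\}\cup(1+q\{0,2,4\})\cup(3+q\{1,2,4,5\}),\\
\G_1'&=\{0,q,q+1\},& \G_2'&=q\{0,1,3,4\}\cup(2+q\{1,3,5\})\cup(3+q\{2,5\}).
\end{align*}
Note that $\G_2$ avoids residue $2$ modulo $q$, whereas $\G_2'$ occupies it. Nevertheless, reversing every module in place preserves the beampattern.

\begin{proposition}[Reversal in place]\label{prop:flip}
Let $R\geq 1$ and $u_i$ be integers, and let $\tau_i\in\{1,2\}$. If $\D=\bigcup_i(u_i+R\G_{\tau_i})$ and $\D'=\bigcup_i(u_i+R\G'_{\tau_i})$ are both disjoint unions, then $|H_{\D}|=|H_{\D'}|$.
\end{proposition}
\begin{proof}
Put $x=e^{j\pi\omega}$ and $w=x^q$, so that $H_{\G_1}=1+x(1+w)$ and $H_{\G_1'}=1+w+xw$. Let
\[
Q=(1-w+w^2)\big[(1+w)-xw+x^2w(1+w)\big].
\]
Multiplying out,
\begin{align*}
QH_{\G_1}&=(1+w^3)+x(1+w^2+w^4)+x^3(w+w^2+w^4+w^5)=H_{\G_2},\\
QH_{\G_1'}&=(1+w+w^3+w^4)+x^2(w+w^3+w^5)+x^3(w^2+w^5)=H_{\G_2'}.
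\end{align*}
Therefore $H_{\D}(\omega)=F(\omega)H_{\G_1}(R\omega)$ and $H_{\D'}(\omega)=F(\omega)H_{\G_1'}(R\omega)$ with a common factor $F$. Finally, $|H_{\G_1}|=|H_{\G_1'}|$.
\end{proof}

Reversing one polynomial factor is the general mechanism of homometry \cite{RS}. A trinomial whose cofactor has a negative coefficient already underlies Bloom's six-point pair \cite{Bloom}. Here the negative coefficients of $Q$ are chosen to empty a residue class in only one of the two products.

For example, take $q=4$ and place $\G_2$ at $0$ and $\G_1$ at $3$ and $20$. This gives the twins
\begin{equation}\label{eq:seed}
\begin{aligned}
\mathbb B&=\{0,1,3,4,7,8,9,11,12,17,19,20,21,23,25\},\\
\mathbb B'&=\{0,3,4,6,7,8,11,12,14,16,20,22,23,24,25\}.
\end{aligned}
\end{equation}
The array $\mathbb B$ is $2$-blind, and $\mathbb B-\mathbb B=\{-25,\ldots,25\}$ (see Section~\ref{sec:num}).

\section{Analytical separation of twin arrays}\label{sec:main}

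We begin with two sources and no noise.

\begin{thm}\label{thm:embed}
\begin{enumerate}[label=(\roman*)]
\item For every array $\mathbb E$ there are twins $\D,\D'$ such that $\D$ is $2$-blind and $\D'$ contains a translate of $\mathbb E$. They have $P\le\frac92|\mathbb E|+3$ sensors and aperture at most $30\max\mathbb E+122$. For $\mathbb E=\U_{2L}$, the array $\D'$ identifies $L\ge(P-3)/9$ sources.
\item For every $M\ge7$ there are twins with $P=120M-90$ sensors and a hole-free coarray of size $\Theta(P^2)$, such that $\D$ is $2$-blind and $\D'$ identifies $\lfloor(M-1)/2\rfloor$ sources.
\end{enumerate}
\end{thm}
\begin{proof}
\underline{Prescribed subarray}: Take $q=4$ and $R\equiv1\pmod4$ with $\max\mathbb E<R\le\max\mathbb E+4$. Choose $r\in\U_4$ so that at most a quarter of $\mathbb E_1=\mathbb E+12R+r$ is congruent to $2$ modulo $4$. Assign to each $d\in\mathbb E_1$ the module
\[
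d+R\G_1\ \text{ if } d\equiv0,3,\qquad d-5R+R\G_1\ \text{ if } d\equiv1,\qquad d-6R+R\G_2\ \text{ if } d\equiv2\pmod 4 .
\]
Add the module $R\G_1$ at the origin. None of these modules meets residue $2$ modulo $4$. Since $0,5\in\G_1'$ and $6\in\G_2'$, the module assigned to $d$ contains $d$ after reversal.

In either orientation, that module lies in the class of $d$ modulo $R$, and different $d$ have different classes. It also starts at $6R$ or later, while the module at the origin ends at $5R$. Hence both unions are disjoint and Proposition~\ref{prop:flip} applies. There are at most $3+3|\mathbb E|+\frac64|\mathbb E|$ sensors, and the aperture is at most $\max\mathbb E_1+17R\le30R+2$. If $\mathbb E=\U_{2L}$, then $\D'$ has $2L$ consecutive sensors, so any $2L$ steering vectors are independent by the Vandermonde determinant.

\underline{Hole-free coarray}: The nested array $\mathbb S=\U_M\cup((M+1)\U_M+M)$ has a hole-free coarray and aperture $M^2+M-1$ \cite{nested}. Define
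\[
\mathbb X=28\,\mathbb S\ \cup\ \bigcup_{i=1}^6\big(4i+28(M+1)i+28\,\U_{M-1}\big).
\]
The six added progressions lie in different gaps of $28\,\mathbb S$. Thus $\mathbb X$ consists of $8M-6$ multiples of $4$, at least $28$ apart. It follows that $\D=\mathbb B+\mathbb X$ and $\D'=\mathbb B'+\mathbb X$ are twins of the stated size, and that $\D$ is $2$-blind. Their coarray contains $\{-25,\ldots,25\}+28(\mathbb S-\mathbb S)$, which covers every lag up to the aperture $28\max\mathbb S+25$.

Since $\mathbb B'$ meets every class modulo $4$, the array $\D'$ contains a progression of step $28$ and length $M-1$ in every class modulo $28$. Suppose that a sum $\sum_l\beta_le^{j\pi d\omega_l}$ of at most $M-1$ terms vanishes on such a progression. Grouping equal values of $e^{j28\pi\omega_l}$ and using the Vandermonde determinant shows that it vanishes on the whole class. A sum that vanishes on $\D'$ therefore vanishes on $\mathbb Z$, so $\bm\beta=\bm0$.
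\end{proof}

In part (i), $\sigma_{\min}(\bm A_{\D'})\ge\sigma_{\min}(\bm A_{\mathbb E})$ at every set of frequencies. Thus every conditioning guarantee for $\mathbb E$ passes to an array that has a blind twin.

We next add noise and control the side lobes. Applying \eqref{eq:gersh} to the frequencies of Proposition~\ref{prop:blind} shows that a $K$-blind array has $|H_{\D}(i/K)|\ge P/(2K-1)$ for some $1\le i\le K$. This level can be attained asymptotically while the twin stably recovers almost linearly many sources.

\begin{thm}\label{thm:main}
For all integers $M\ge C$ and $2\le K\le\sqrt M$ there are twins $\D,\D'$, with $12M\le P\le42M$ sensors and aperture at most $CP^2$, that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\D$ is $K$-blind.
\item For $CK/P^2\le\Delta\le1$, the common beampattern satisfies
\[
\frac1P|H_{\D}(\Delta)|\le\frac1{2K-1}+C\sqrt{\frac{\log P}{P}} .
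\]
\item Any $L\le cP/\log^3P$ frequencies at mutual distance at least $C/P^2$ satisfy $\sigma_{\min}^2(\bm A_{\D'})\ge cP$.
\item Let $\D'$ observe \eqref{eq:y} with $L\le cP/\log^5P$ arbitrary frequencies, $\kappa\le P^{10}$ and $\rho\ge C/P$. Let $\hat{\bm t}$ be any solution of \eqref{p1} or (P2). Then the thresholded beamformer \eqref{eq:readout}, applied to $\hat{\bm t}$, has angular error at most $C\log(2\kappa)/P^2$.
\end{enumerate}
\end{thm}

The proof uses two published results.
\begin{enumerate}[label=(\Alph*)]
\item \cite[Theorem 3.1]{HR} Let $\bm\Psi\in\mathbb C^{V\times V}$ have unimodular entries, with $V$ sufficiently large, and let $\eta>0$ be sufficiently small. For some $r\le C\eta^{-1}\log V\log^2(1/\eta)$, independent uniform row indices $i_1,\ldots,i_r$ satisfy, with probability at least $1-V^{-c}$,
\[
\frac1r\sum_{k=1}^r|(\bm\Psi\bm\beta)_{i_k}|^2\ge\frac1{2V}\|\bm\Psi\bm\beta\|_2^2-\eta\|\bm\beta\|_1^2\qquad\text{for all }\bm\beta\in\mathbb C^V .
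\]
\item \cite{Moitra} Frequencies at mutual distance at least $\delta$ satisfy $\sigma_{\min}^2(\bm A_{\U_W})\ge W-1-2/\delta$.
\end{enumerate}

\begin{proof}
\underline{Balancing the residues}: Let $q=2K$, and call $(d-K)\bmod q$ the \emph{class} of position $d$. Define
\[
\mathbb T_0=K-2+\G_2,\qquad \mathbb T_m=K+m+\G_1\quad(1\le m\le q-2),
\]
and let $\mathbb T_m'$ be the reversed modules. All of them lie in $[0,6q]$. The module $\mathbb T_0$ has $2,3,4$ sensors in classes $q-2,q-1,1$, respectively. For $m\ge1$, $\mathbb T_m$ has one sensor in class $m$ and two in class $m+1$. No $\mathbb T_m$ meets class $0$.

Put $b_m=\frac13+\frac{(-2)^m}{2^q-1}$, so that $b_m+2b_{m-1}=1$. Give $\mathbb T_m$ the weight $\lambda_m$, where
\[
\lambda_0=\frac{b_0}2,\qquad \lambda_m=b_m\quad(1\le m\le q-3),\qquad \lambda_{q-2}=b_{q-2}-b_0=\frac{2^{q-2}-1}{2^q-1}.
\]
The weighted number of sensors in class $i$ is $b_i+2b_{i-1}=1$ for $1\le i\le q-2$. In class $q-1$ it is $2\lambda_{q-2}+3\lambda_0=1$. In particular, $\sum_m\lambda_m|\mathbb T_m|=q-1$. All weights lie in $[\frac16,\frac12]$, so $\Lambda\triangleq\sum_m\lambda_m$ lies between $(q-1)/6$ and $(q-1)/3$. The probabilities $p_m=\lambda_m/\Lambda$ therefore satisfy
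\begin{equation}\label{eq:p}
1/(2q)\le p_m\le4/q .
\end{equation}
The reversed modules meet every class. For each $i\in\U_q$, fix a sensor $v_i$ of class $i$ in $\mathbb T'_{m(i)}$, where $m(i)=\min(i,q-2)$.

\underline{Construction}: Let $W$ be a multiple of $8q$ in $[C_0M^2,2C_0M^2]$, where $C_0$ is a large constant. Draw $4M$ independent modules $qU+\mathbb T_m$, with $U$ uniform on $\U_{W/q}$ and independent of the label $m$.

For the first $M$ modules, draw $i$ uniformly from $\U_q$, set $m=m(i)$, and \emph{mark} the sensor $qU+v_i$ of the reversed module. Their label distribution $\tilde p$ satisfies $\tilde p_m\le2/q$. For the other $3M$ modules, use the label distribution $(4p-\tilde p)/3$, which is nonnegative by \eqref{eq:p}. The average label distribution is then $p$. Add the fixed modules $\G_1$ and $W+\G_1$. Let $\D$ be the union of all modules, and $\D'$ the union of their reversals.

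A random module has a given type and starting position with probability at most $6/W$. Given another module, at most $324$ such choices overlap it in $\D$ or in $\D'$. For large $C_0$, a union bound shows that both unions are disjoint with probability at least $0.9$. On this event the arrays are twins by Proposition~\ref{prop:flip}, they have the stated size and aperture, and (i) holds.

\underline{Side lobes}: The expected contribution of the random modules to $H_{\D}(\omega)$, counted with multiplicity, is $\bar Ph(\omega)\Phi(\omega)$, where
\[
\bar P=\frac{4M(q-1)}{\Lambda},\qquad h=\frac1{q-1}\sum_m\lambda_mH_{\mathbb T_m},\qquad \Phi(\omega)=\frac qWH_{\U_{W/q}}(q\omega).
\]
We have $|h|\le h(0)=1$, and $h$ is $6\pi q$-Lipschitz. Every nonzero class has weight one, so $|h(2k/q)|=1/(q-1)$ for $1\le k\le K$.

Write $\Delta\in[q/W,1]$ as $2k/q+\xi$ with $0\le k\le K$ and $|\xi|\le1/q$. By \eqref{eq:ula}, $|\Phi(\Delta)|\le\min(1,1/(W|\xi|))$, which is at most $1/q$ when $k=0$. For every $k$ it follows that
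\[
|h(\Delta)\Phi(\Delta)|\le\frac1{q-1}+\frac{6\pi q}{W}.
\]
Each module contributes at most $9$ in modulus, and the deviation of the sum from its mean is $CMW$-Lipschitz. Apply Hoeffding's inequality and a union bound on a grid of spacing $1/(MW)$. With probability at least $0.9$, the deviation is at most $C\sqrt{M\log M}$ at all $\omega$. The fixed modules add at most $6$. If the modules are also disjoint, taking $\omega=0$ gives $|P-\bar P|\le C\sqrt{M\log M}$, and (ii) follows.

\underline{Comparison with a filled aperture}: For a complex measure $\nu$ on $[-1,1)$, write $\nu_d=\int e^{j\pi d\omega}\,\mathrm d\nu(\omega)$, and let $\|\nu\|$ be its total variation. We show that, outside a further event of probability $0.1$, every $\nu$ satisfies
\begin{equation}\label{eq:samp}
\frac1W\sum_{d=0}^{W-1}|\nu_d|^2\le\frac CP\sum_{d\in\D'}|\nu_d|^2+\frac{C\log^3P}{P}\|\nu\|^2 .
\end{equation}
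The marked sensors are independent and uniform on $\mathbb V=\bigcup_i(v_i+q\U_{W/q})$. This set has $W$ elements and contains every integer in $[6q,W)$. Both $\mathbb V$ and $\D'$ lie in $[0,2W)$.

Apply (A) with $V=W^2$ and entries $e^{j\pi d\omega}$, where each row $d\in\mathbb V$ is repeated $W$ times and $\omega$ runs over the grid $(2/V)\U_V$. The choice $\eta=CM^{-1}\log^3M$ gives $r\le M$. Form $\lfloor M/r\rfloor$ disjoint groups of $r$ marked sensors. By Markov's inequality, at least half of the groups satisfy (A) with probability at least $0.9$. These groups contain at least $M/4$ sensors, which are distinct when the modules are disjoint. Hence every $\nu$ supported on the grid obeys
\[
\frac4M\sum_{d\in\D'}|\nu_d|^2\ge\frac1{2W}\sum_{d\in\mathbb V}|\nu_d|^2-\eta\|\nu\|^2 .
\]
Rounding a general measure to the grid does not increase $\|\nu\|$. It changes each $|\nu_d|^2$ with $0\le d<2W$ by at most $4\pi\|\nu\|^2/W$. The indices $d<6q$ contribute at most $6q\|\nu\|^2/W$ to the left side of \eqref{eq:samp}. Both errors are absorbed by its last term, which proves \eqref{eq:samp}.

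The three events hold together with probability at least $0.7$. Fix such an outcome. The rest of the proof is deterministic.

\underline{Conditioning}: Let $\nu$ have masses $\beta_l$ at $L$ frequencies at mutual distance at least $8/W$. By (B), the left side of \eqref{eq:samp} is at least $\frac12\|\bm\beta\|_2^2$. Since $\|\nu\|^2\le L\|\bm\beta\|_2^2$, the last term is at most $\frac14\|\bm\beta\|_2^2$ when $L\le cP/\log^3P$. This proves (iii).

\underline{Interpolation error}: Let $\bm z=\hat{\bm t}-\bm t$, so that $\|\bm z_{\D'}\|_2\le2\epsilon$, and note that $N>W$. For $m\le W$, let $\bm Z_m$ be the leading $m\times m$ block of $\mathcal T(\bm z)$, and put
\[
\mathcal E(m)=\frac1W\sum_{d=0}^{m-1}|z_d|^2 .
\]
For \eqref{p1}, $\rank\bm Z_m\le2L$. For (P2), $\bm Z_m$ has trace $mz_0\le0$. It also has at most $L$ negative eigenvalues, being a positive semidefinite matrix minus one of rank at most $L$. Either case gives a standard low-rank relation between the nuclear and Frobenius norms:
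\begin{equation}\label{eq:cone}
\|\bm Z_m\|_*^2\le4L\|\bm Z_m\|_F^2\le8LmW\mathcal E(m).
\end{equation}
Let $\nu$ have density $\frac1{2m}\bm a_{\U_m}^{\mathrm H}(\omega)\bm Z_m\bm a_{\U_m}(\omega)$. Then $\nu_d=(1-d/m)z_d$ for $0\le d<m$, and $\nu_d=0$ for $d\ge m$. Diagonalizing $\bm Z_m$ and using Parseval's identity gives $\|\nu\|\le\|\bm Z_m\|_*/m$. For $W/2\le m\le W$ and $1\le k<m$, inequalities \eqref{eq:samp} and \eqref{eq:cone} therefore yield
\begin{equation}\label{eq:rec}
\Big(\frac kW\Big)^2\mathcal E(m-k)\le\frac{C\epsilon^2}P+\gamma\,\mathcal E(m),\qquad \gamma=\frac{CL\log^3P}{P}.
\end{equation}
Iterating this inequality removes the need for any separation of the sources. Let $J=\lceil22\log_2P\rceil$ and $k=\lfloor W/(2J)\rfloor\ge W/(4J)$. The hypothesis on $L$ ensures $\gamma\le1/(32J^2)$, so
\[
\mathcal E(m-k)\le CJ^2\epsilon^2/P+\tfrac12\mathcal E(m).
\]
Apply this $J$ times, starting from $m=W$. Since $\mathcal E$ is nondecreasing, $\mathcal E(W/2)\le CJ^2\epsilon^2/P+2^{-J}\mathcal E(W)$. One more application of \eqref{eq:rec}, with $m=W/2$ and $k=W/4$, removes the factor $J^2$:
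\[
\mathcal E(W/4)\le C\epsilon^2/P+2^{-J}\mathcal E(W).
\]
Positive semidefiniteness and $0\in\D'$ give $|z_d|\le t_0+\hat t_0\le2\kappa\alpha+2\epsilon$. Using $\kappa\le P^{10}$, and taking the constants in the hypotheses large enough, we obtain
\begin{equation}\label{eq:energy}
\mathcal E(W/4)\le C\alpha^2\Big(\frac1{P\rho}+\frac1{P^2}\Big)\le\frac{\alpha^2}{256}.
\end{equation}

\underline{Angular error}: Let $\ell=\lceil\log_2(4\kappa)\rceil$, $m_1=W/8$ and $m_2=\lfloor W/(8\ell)\rfloor$. Define
\[
g(\omega)=\Big|\frac{H_{\U_{m_1}}(\omega)}{m_1}\Big|^2\,\Big|\frac{H_{\U_{m_2}}(\omega)}{m_2}\Big|^{2\ell}=\sum_{|d|<W/4}g_de^{j\pi d\omega}.
\]
Then $0\le g\le g(0)=1$. Since $g^2$ is at most the first factor, Parseval's identity gives $\sum_d|g_d|^2\le8/W$. By \eqref{eq:ula}, $g(\Delta)\le4^{-\ell}<1/(4\kappa)$ for $2/m_2\le|\Delta|\le1$. The estimate is
\begin{equation}\label{eq:readout}
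\hat\Omega=\{\omega:Y(\omega)\ge\alpha/2\},\qquad Y(\omega)=\sum_{|d|<W/4}g_d\,\hat t_d\,e^{-j\pi d\omega}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
\Big|Y(\omega)-\sum_l\alpha_lg(\omega_l-\omega)\Big|\le4\sqrt{\mathcal E(W/4)}\le\frac\alpha4 .
\]
Thus $Y\ge3\alpha/4$ at every source, and $Y<\alpha/2$ at every frequency at distance at least $2/m_2$ from all sources. The angular error is at most $2/m_2\le C\log(2\kappa)/P^2$, which proves (iv).
\end{proof}

For fixed $K$, Theorem~\ref{thm:main} and \eqref{eq:gersh} give a sharp threshold. A side lobe level below $1/(2K-1)$ forces all separated $2K$-column steering matrices to be well conditioned. At any level above it, even the complete beampattern may fail to reveal whether they can be singular. For $K=2$ the threshold is $1/3$, or about $-9.5$\,dB. In that case, for large $P$, the bound of \cite{source} gives \emph{both} twins single-source error $O(P^{-2})$ whenever $\rho\ge7/P$.

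For $K=\lfloor\sqrt{M/\log M}\rfloor$, the side lobes are $O(\sqrt{(\log P)/P})$, as for a randomly thinned array. No valid criterion that uses only the beampattern or weighted coarray can then certify $K$ sources for $\D'$, since it would also certify them for $\D$. Yet $\D'$ recovers almost quadratically more.

\section{Numerical example}\label{sec:num}

The pair \eqref{eq:seed} is small enough to check by hand. In both arrays, the numbers of sensor pairs at lags $1,2,\ldots,25$ are
\[
7,7,7,8,5,\quad 5,4,8,5,4,\quad 5,5,4,4,2,\quad 5,4,3,3,3,\quad 2,2,1,1,1 .
\]
On $\mathbb B$, unit sources at $\sin\theta\in\{-\frac34,\frac14\}$ give the same snapshot as unit sources at $\{-\frac14,\frac34\}$. The twin $\mathbb B'$ contains $22,23,24,25$, so it identifies any two sources.

Table~\ref{tab} compares the Gram matrices at these four frequencies. Each is circulant, with eigenvalues equal to four times the residue counts. Both have diagonal entries $15$ and off-diagonal entries of modulus $5$, so \eqref{eq:gersh} returns zero for both. Only the phases decide whether that value is attained.

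\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
Array & Sensors in residues $0,1,2,3$ mod $4$ & $H(\frac12)$ & $H(1)$ & Gram eigenvalues\\\hline
$\mathbb B$ & $5,5,0,5$ & $5$ & $-5$ & $20,20,0,20$\\
$\mathbb B'$ & $7,1,3,4$ & $4-3j$ & $5$ & $28,4,12,16$
\end{tabular}
\caption{Two $15$-sensor arrays with the same beampattern and a hole-free coarray.}\label{tab}
\end{table}

\section{Conclusions}

The beampattern controls matrix completion for one source, but it does not in general determine whether two can be identified. Twin arrays can differ by a factor of order $P$ in the number of sources they identify, even when their coarray is hole-free and of size $\Theta(P^2)$. Up to logarithmic factors, such a gap persists under noise, for both rank and trace minimization, and at every side lobe level above $1/(2K-1)$. We have not optimized the constants or logarithms. In particular, the largest asymptotic number of sources per sensor that the twin of a $2$-blind array can identify lies between $1/9$ and $1/2$, and remains to be determined.

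\begin{thebibliography}{99}\small
\bibitem{nested} P. Pal and P. P. Vaidyanathan, ``Nested arrays: A novel approach to array processing with enhanced degrees of freedom,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.
\bibitem{source} R. Rajam\"aki, M. C. H\"uc\"umeno\u{g}lu, P. Sarangi, and P. Pal, ``Effect of beampattern on matrix completion with sparse arrays,'' arXiv:2401.06494, 2024.
\bibitem{DE} D. L. Donoho and M. Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, 2003.
\bibitem{JMF} J. Jasper, D. G. Mixon, and M. Fickus, ``Kirkman equiangular tight frames and codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{MP} A. Manikas and C. Proukakis, ``Modeling and estimation of ambiguities in linear arrays,'' \emph{IEEE Trans. Signal Process.}, vol.~46, 1998.
\bibitem{Pes} M. Pesavento, ``Ambiguity analysis and design of sparse arrays via generalized Vandermonde rank conditions,'' arXiv:2606.00360, 2026.
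\bibitem{RP} R. Rajam\"aki and P. Pal, ``Importance of array redundancy pattern in active sensing,'' in \emph{Proc. IEEE CAMSAP}, 2023; arXiv:2401.07153.
\bibitem{Pat} A. L. Patterson, ``Ambiguities in the X-ray analysis of crystal structures,'' \emph{Phys. Rev.}, vol.~65, 1944.
\bibitem{Bloom} G. S. Bloom, ``A counterexample to a theorem of S. Piccard,'' \emph{J. Combin. Theory Ser. A}, vol.~22, 1977.
\bibitem{RS} J. Rosenblatt and P. D. Seymour, ``The structure of homometric sets,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, 1982.
\bibitem{YI} J. I. Yellott and G. J. Iverson, ``Uniqueness properties of higher-order autocorrelation functions,'' \emph{J. Opt. Soc. Amer. A}, vol.~9, 1992.
\bibitem{HR} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Proc. ACM-SIAM SODA}, 2016; arXiv:1507.01768.
\bibitem{Moitra} A. Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. ACM STOC}, 2015.
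\end{thebibliography}
\end{document}
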